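# A Short Proof of Convergence of Ordered Subsets EM with Balanced Subsets and Exact Data

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Hudson and Larkin proved that the ordered subsets EM (OS-EM) algorithm converges to a non-negative solution of the projection equations when the data are exact, the subsets are balanced, and every subset recurs within a bounded number of steps. We give a shorter, self-contained proof.**

The proof keeps the usual application of Jensen's inequality and replaces the subsequent limit argument by one triangle inequality and an induction. A single sum of two divergences shows both that the iterates converge and that their limit fits the data.

The order of the subsets plays no part. For exact data, balanced subsets and a positive starting image, the iterates converge in every order of processing, and the limit satisfies each equation that is used infinitely often.

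*Keywords*— **OS-EM, emission tomography, block-iterative methods, Kullback–Leibler divergence.**

## I. Background

The EM algorithm of Shepp and Vardi [1] reconstructs an emission image by repeated multiplicative corrections. Its convergence was established by Csiszár and Tusnády [2] and by Vardi, Shepp and Kaufman [3]. Hudson and Larkin [4] accelerated it by basing each correction on a subset of the data, and proved convergence of the resulting OS-EM algorithm for exact data and balanced subsets. Byrne [5], [6] removed the need for balance by rescaling the correction. Haltmeier, Leitão and Resmerita [7] studied OS-EM for integral equations.

The analysis of OS-EM starts from a short calculation: each step reduces the divergence between any solution and the current image. The remaining difficulty is that a step gives information about the fit to only one subset, whereas the limit must fit them all. The usual remedy is to compare iterates a bounded number of steps apart, and so carry information from one subset to the next.

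This paper shows that the comparison can be omitted. Section II sets out the iteration. Section III states the result and the idea behind it. Section IV relates the argument to earlier proofs, and Section V discusses its scope. The Appendix gives the complete proof, which relies on no result from the papers cited.

## II. The OS-EM Iteration

There are finitely many pixels $j$ and detectors $t$. The projection matrix $A=(a_{tj})$ is non-negative, and $y$ is the vector of counts. We call the data *exact* if $Ax^*=y$ for some image $x^*\ge 0$.

Let $S_0,S_1,\ldots$ be the detector subsets in the order of use. From a starting image $x^0>0$, OS-EM computes

$$
\mu^k=Ax^k,\qquad
x_j^{k+1}=x_j^k\,\frac{\sum_{t\in S_k}a_{tj}\,y_t/\mu_t^k}{\sum_{t\in S_k}a_{tj}}. \tag{1}
$$

Here $k$ counts single subset steps. The subsets are *balanced* if the divisor in (1) is a number $s_j>0$ that does not depend on $k$. They may overlap.

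Notes:

a. Replacing $x_j$ by $s_jx_j$ and $a_{tj}$ by $a_{tj}/s_j$ preserves the form of (1) and makes every divisor equal to 1. We adopt this normalization.

b. If $y_t=0$, every non-negative solution vanishes on the pixels with $a_{tj}>0$. As in [4], we fix those pixels at zero and delete them together with detector $t$. The sums $s_j$ of the remaining pixels are unchanged. We therefore take $y>0$.

## III. Convergence and Order of Processing

Suppose that the data are exact, the subsets are balanced and $x^0>0$. We prove that, for any sequence of subsets, $x^k$ converges to a non-negative image $u$, and that $(Au)_t=y_t$ for every detector $t$ used infinitely often.

Examples:

1. *Cyclic or almost cyclic control*: The subsets come from a fixed stock, and there is a bound on the gap between successive uses of each member. The limit then solves all the equations covered by the stock. This is the theorem of [4, Proposition 2 and Corollary 2.1].
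2. *Random control*: The subsets are drawn independently and uniformly from a stock that covers all detectors. The gaps need not be bounded, but with probability one each subset recurs infinitely often, and then $Au=y$.

The idea is to take any point of accumulation $u$ of the iterates, without first asking whether it is a solution. On each subset, $u$ either fits the data exactly or misses by at least a fixed margin, since there are only finitely many subsets. At late steps the current image nearly fits the current subset. If that image is also close to $u$, then $u$ nearly fits the subset, and hence fits it exactly. The step therefore cannot increase the divergence from $u$, and the same reasoning applies at the next step.

## IV. Relationship with Earlier Proofs

The shortest complete earlier argument known to us has four stages.

1. Jensen's inequality shows that the divergence from a solution decreases, and that the residual on the current subset tends to zero.
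2. The change in the image over a bounded number of steps is shown to tend to zero.
3. A convergent subsequence is shifted, once for each subset, to steps at which that subset is used. Stage 2 and the bound on the gaps show that the shifted subsequences have a common limit, which therefore solves every equation.
4. Stage 1 is applied to this limit to obtain convergence of the whole sequence.

Hudson and Larkin carry out stages 2 and 3 by estimating products of correction factors. Byrne's treatment of the rescaled algorithm [5], [6] follows the same general plan for cyclic control. In the function space setting, stages 2 and 3 appear in [7, Theorem 3.3, parts (iv) and (vi)].

Our Proposition 1 is the inequality of stage 1. It is due to [4] for OS-EM, and goes back to [2], [3] for EM. The simplification is the removal of stages 2 and 3. Their purpose is to supply stage 4 with a solution of the whole system, but each step of stage 4 needs only a solution of the current subset. One triangle inequality, (5) below, supplies this at the moment it is needed.

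The underlying principle, that near a point of accumulation only maps fixing that point can eventually act, comes from the theory of unrestricted products of operators. The closest sources are Elsner, Koltracht and Neumann [8], for continuous paracontractions in a norm, and Bauschke and Borwein [9], for Bregman projections. Censor and Reich [10] develop paracontractions for Bregman distances. In view of this work, convergence in arbitrary order is to be expected.

The usual argument in that theory is by contradiction. It follows each term of a convergent subsequence forward to the first map that does not fix the limit, and extracts further subsequences from these times. Our contribution is to replace this construction by a forward induction on the explicit quantity (4). We also need no continuity of the update at the limit, so images with zero pixels require no separate treatment.

## V. Discussion

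The proof recovers the convergence theorem of [4] in full. It does not use the bound on gaps assumed there, and it allows the solution $x^*$ to have zero components. Its tools are the inequalities of Jensen and Cauchy–Schwarz, and the existence of one point of accumulation.

Exact data and subset balance remain assumptions, and nothing is claimed for inconsistent data. The argument gives no rate of convergence. When there are several solutions, it does not identify the one that is reached.

## Appendix

### Proof of Convergence for Balanced Subsets and Exact Data, in Any Order

*Assumptions*

(A1) $A$ is a finite non-negative matrix, $y>0$, and $Ax^*=y$ for some $x^*\ge0$.

(A2) $\sum_{t\in S_k}a_{tj}=1$ for all $j$ and $k$.

With $x^0>0$, the iteration is

$$
x_j^{k+1}=x_j^k\sum_{t\in S_k}a_{tj}\frac{y_t}{\mu_t^k},\qquad \mu^k=Ax^k. \tag{2}
$$

By (A1) no row of $A$ is zero, so all $\mu^k$ and $x^k$ are positive. Scaling $x^0$ has no effect on later iterates, and scaling $y$ scales them by the same factor. We may thus assume that $x^*$ and $x^0$ are probability vectors.

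Write $A_k$ and $y^k$ for the rows of $A$ and $y$ indexed by $S_k$, and $\|\cdot\|$ for the $\ell^1$ norm. By (A2), $A_k$ preserves probability vectors and does not increase the norm. In particular $y^k=A_kx^*$ is a probability vector. So is every iterate, since summing (2) over $j$ gives $\sum_jx_j^{k+1}=\sum_{t\in S_k}y_t=1$.

For probability vectors $p\ge 0$ and $q>0$, let $D(p,q)=\sum_{i:\,p_i>0}p_i\log(p_i/q_i)$. The following weak form of Pinsker's inequality is classical.

*Lemma 1:* $\|p-q\|^2\le4D(p,q)$.

*Proof:* Put $b=\sum_i\sqrt{p_iq_i}$. Apply Cauchy–Schwarz to $|p_i-q_i|=(\sqrt{p_i}+\sqrt{q_i})\,|\sqrt{p_i}-\sqrt{q_i}|$, then $1-s\le-\log s$, then Jensen's inequality with weights $p_i$:

$$
\|p-q\|^2\le(2+2b)(2-2b)=4(1-b^2)\le-8\log b\le4D(p,q).\qquad\blacksquare
$$

*Proposition 1:* Assume (A1) and (A2). If, for a given $k$, a probability vector $v$ satisfies $A_kv=y^k$, then

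$$
D(v,x^k)-D(v,x^{k+1})\ \ge\ D(y^k,A_kx^k)\ \ge\ 0. \tag{3}
$$

*Proof:* By (2), and Jensen's inequality with the weights in (A2), the left side is

$$
\sum_jv_j\log\sum_{t\in S_k}a_{tj}\frac{y_t}{\mu_t^k}
\ \ge\ \sum_jv_j\sum_{t\in S_k}a_{tj}\log\frac{y_t}{\mu_t^k}
\ =\ \sum_{t\in S_k}y_t\log\frac{y_t}{\mu_t^k}.
$$

The last sum is $D(y^k,A_kx^k)$, which is non-negative by Lemma 1. ■

*Proposition 2:* Assume (A1), (A2) and $x^0>0$. For any sequence of subsets, the iterates (2) converge to some $u\ge0$, and $A_ku=y^k$ for all sufficiently large $k$.

*Proof:* By (3), $D(x^*,x^k)$ decreases to a limit $d\ge0$. Let the probability vector $u$ be a point of accumulation of the iterates, and set

$$
E_k=D(u,x^k)+\big[D(x^*,x^k)-d\big]. \tag{4}
$$

Both terms are non-negative, and both tend to zero along a subsequence converging to $u$. Hence $\liminf E_k=0$.

By (3) with $v=x^*$, the second term is at least $D(y^k,A_kx^k)$. Two applications of Lemma 1 therefore give

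$$
\|A_ku-y^k\|\ \le\ \|u-x^k\|+\|A_kx^k-y^k\|\ \le\ 4\sqrt{E_k}. \tag{5}
$$

The left side depends on $k$ only through $S_k$, so it takes finitely many values. Choose $\delta>0$ with $4\sqrt\delta$ smaller than each non-zero value. Then

$$
E_k<\delta\quad\Longrightarrow\quad A_ku=y^k\quad\Longrightarrow\quad E_{k+1}\le E_k,
$$

where the first implication follows from (5), and the second from (3) with $v=u$ and with $v=x^*$.

Some $E_m$ is less than $\delta$. By induction, $A_ku=y^k$ and $E_{k+1}\le E_k$ for all $k\ge m$. As $\liminf E_k=0$, it follows that $\|u-x^k\|\le2\sqrt{E_k}\to0$. ■

*Corollary 2.1:* Under the same assumptions, $\mu_t^k\to(Au)_t=y_t$ for every detector $t$ that lies in infinitely many $S_k$. In particular, under cyclic or almost cyclic control from a stock $T_1,\ldots,T_n$, OS-EM converges to a non-negative solution of the equations indexed by $T_1\cup\cdots\cup T_n$. If the stock covers all detectors, the limit solves $Ax=y$.

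*Proof:* We have $\mu^k=Ax^k\to Au$, and each such $t$ lies in some $S_k$ for which $A_ku=y^k$. ■
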